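# A Sharp Batch-Size Threshold for Unbiased Policy-Gradient Estimation from Returns in Noiseless Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of REINFORCE grows like $\sigma^{-2}$ as the standard deviation $\sigma$ of a Gaussian policy tends to zero. We ask how much of this growth any estimator can avoid. We study finite-horizon linear–quadratic systems with $n$ states, no process noise, Gaussian initial states and a nonzero feedback gain. We allow every unbiased estimator computed from the states, actions and total returns of $N$ independent rollouts. Let $p=n(n+1)/2$. Over any nonempty bounded open set of systems, the least worst-case variance stays bounded as $\sigma\to0$ if and only if $N>p$. For $n\ge4$ we find its exact order at every smaller batch size: $\sigma^{-2}$ for $N\le p-2$, then $\sigma^{-2}/\log(1/\sigma)$ for $N=p-1$, and $\sigma^{-1}$ for $N=p$. The lower bounds hold even when the dynamics are known, and one model-free estimator attains all of them. On an explicit one-step family with $n\ge5$, $2\le N\le p/2$ and small $\sigma$, REINFORCE with a leave-one-out mean baseline is optimal up to an absolute constant. For homogeneous costs of any even degree, the same three orders hold in sufficiently high dimension, with $p$ the number of monomials of that degree.

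## 1 Introduction

Policy-gradient methods learn from random perturbations of the action, and these perturbations shrink as the policy becomes deterministic. Han and Yang (2026) measure the resulting loss of accuracy by the *noise-to-signal ratio* (NSR), the variance of a gradient estimator divided by the squared norm of the gradient. For REINFORCE (Williams, 1992) on one-step linear–quadratic systems, they show that the NSR has order $\sigma_0^2/\sigma^2$ when the exploration scale $\sigma$ is small relative to the initial-state scale $\sigma_0$. Their upper bounds for multi-step and nonlinear systems carry the same factor $\sigma^{-2}$.

They also observe that an exact value baseline cancels this factor, while a baseline with a fixed error need not. An exact baseline, however, requires knowledge of the system. This leaves open whether the blow-up comes from REINFORCE or from the data. We show that the answer depends on the batch size, and we locate the transition to a single rollout.

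**Problem setup.** Fix a state dimension $n$, an action dimension $m$, a horizon $T$, a discount $\gamma\in(0,1]$ and a gain $K\ne0$. A system $\omega=(A,B,Q_s,Q_a)$ generates trajectories and returns by
$$
s_{t+1}=As_t+Ba_t,\qquad a_t=Ks_t+\sigma\xi_t,\qquad R=-\sum_{t=0}^{T-1}\gamma^t\big(Q_s(s_{t+1})+Q_a(a_t)\big).
$$
Here $s_0,\xi_0,\dots,\xi_{T-1}$ are independent standard Gaussian vectors and $0<\sigma\le1$. The costs $Q_s,Q_a$ are *forms* (homogeneous polynomials) of a fixed even degree $q$. The case $q=2$ is the isotropic linear–quadratic–Gaussian (LQG) model of Han and Yang. We write $J=\mathbb E R$, $F=A+BK$, and
$$
p=\binom{n+q-1}{q}.
$$

**Minimax variance.** An *estimator* is any measurable, possibly randomized, function of the states, actions and total returns of $N$ independent rollouts. It may depend on $K$, on $\sigma$, and on a set $\Omega$ known to contain the system. For $T>1$ it does not see the individual rewards. Define
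$$
V_N(\sigma)=\inf_{\widehat G}\ \sup_{\omega\in\Omega}\operatorname{Var}_\omega(\widehat G),\qquad \operatorname{Var}(\widehat G)=\mathbb E\|\widehat G-\mathbb E\widehat G\|_{\rm F}^2,
$$
where the infimum is over estimators that are unbiased for $\nabla_KJ$ throughout $\Omega$. Except in Theorem 4, $\Omega$ is an arbitrary nonempty bounded open set that does not depend on $\sigma$. It may be a tiny ball around a nominal system with positive definite costs.

If $\nabla_KJ$ at $\sigma=0$ does not vanish on the closure of $\Omega$, the least worst-case NSR has the same order as $V_N(\sigma)$. By homogeneity, an initial covariance $\sigma_0^2I$ replaces $\sigma$ by $\sigma/\sigma_0$ in the NSR. We omit the log-standard-deviation gradient, which REINFORCE already estimates with bounded variance.

**Contributions.**

- (Theorem 1) **An order-optimal estimator.** For $n\ge3$ and $N\le p$, the minimax variance is, up to constants, the reciprocal of the expected residual degrees of freedom of a ridge regression on the initial states.
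- (Theorem 3) **The exact blow-up for LQG.** Bounded variance requires exactly $p+1$ rollouts. For $n\ge4$, the order $\sigma^{-2}$ of REINFORCE is unimprovable up to $N=p-2$. The next two batch sizes give $\sigma^{-2}/\log(1/\sigma)$ and $\sigma^{-1}$.
- (Theorem 4) **A lower bound with absolute constants.** On an explicit one-step family with $n\ge5$, $2\le N\le p/2$ and small $\sigma$, no unbiased estimator improves the worst-case variance of a leave-one-out mean baseline by more than an absolute factor.
- (Theorem 6) **Costs of higher degree.** The threshold holds for every even $q$, and the three orders hold when $n\ge n_0(q)$. For $n\ge4$, no fixed batch size improves on $\sigma^{-2}$ for all degrees.

**Paper organization.** Section 2 treats quadratic costs, Section 3 treats higher degrees, and Section 4 discusses the scope of the results. Related work and proofs are in the appendix. Constants $c,C>0$, and those in $O(\cdot)$ and $\Theta(\cdot)$, may depend on $n,m,T,\gamma,q,K,N,\Omega$ unless they are called absolute.

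## 2 Linear Systems, Quadratic Costs

**Outline.** In §2.1 we reduce the minimax problem to a random matrix. The reduction is stated for every even $q$, since Section 3 uses it too. In §2.2 we evaluate it for $q=2$. In §2.3 we track the dependence on dimension.

### 2.1 An Order-Optimal Estimator

Let $\mathcal H$ be the $p$-dimensional space of degree-$q$ forms on $\mathbb R^n$. We identify forms with symmetric tensors, so that $f(s)=\langle f,s^{\otimes q}\rangle$, and use the Frobenius norm.

Write the initial state of rollout $i$ as $s_0^i=\rho_iu_i$ with $\|u_i\|=1$. The radii $\rho_i$ have the $\chi_n$ distribution and are independent of the uniform directions $u_i$. Let $X$ be the $N\times p$ matrix with rows $u_i^{\otimes q}$, and set
$$
\Gamma=XX^\top=\big[(u_i^\top u_j)^q\big]_{ij},\qquad W=\sigma^2(\Gamma+\sigma^2I)^{-1},\qquad \mathcal I_N(\sigma)=\mathbb E\operatorname{tr}W .
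$$
The number $\mathcal I_N(\sigma)$ is defined for every $\sigma>0$ and does not depend on the system.

Let $\Psi_i=\sigma^{-1}\sum_t\xi_t^i(s_t^i)^\top$ be the score of rollout $i$. To avoid dividing by small radii, put $\vartheta_i=2\cdot\mathbf 1\{\min_{j\ne i}\rho_j\ge\rho_*\}$, where $\rho_*$ is the median of this minimum. For $N=1$, put $\vartheta_1=1$. Our estimator is
$$
\widehat G^\star=\frac1{\mathcal I_N(\sigma)}\sum_{i=1}^N\vartheta_i\Psi_i\sum_{j=1}^NW_{ij}\Big(\frac{\rho_i}{\rho_j}\Big)^qR_j. \tag{1}
$$
The inner sum equals $W_{ii}$ times the residual of $R_i$ from a leave-one-out ridge baseline. The weight $W_{ii}$ is large when the other initial states allow that baseline to be accurate.

**Theorem 1 (Reduction to a random matrix).** *Let $q$ be even.*

**(i) Upper bound.** *For all $n$ and $N$, the estimator $\widehat G^\star$ is unbiased and $\sup_\Omega\operatorname{Var}(\widehat G^\star)\le C/\mathcal I_N(\sigma)$.*

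**(ii) Lower bound.** *Let $N\le p$. There are $b,c>0$ such that, for all small $\sigma$, every estimator whose bias has norm at most $b$ on $\Omega$ satisfies*
$$
\sup_\Omega\operatorname{Var}(\widehat G)\ge\frac{c}{\mathbb E\,\mathcal I_N(\sigma/\rho)},\qquad \rho\sim\chi_n .
$$
*The right side tends to infinity as $\sigma\to0$. The bound remains true if the estimator is given $(A,B)$.*

**(iii) Exact order.** *If $n\ge3$ and $N\le p$, then $V_N(\sigma)=\Theta(1/\mathcal I_N(\sigma))$ as $\sigma\to0$.*

### 2.2 NSR Near the Threshold

For $N\le p$, let $\Lambda_N=\lambda_{\min}(\Gamma)^{1/2}$ be the least singular value of $X$. Its lower tail determines the order of $\mathcal I_N$.

**Proposition 2 (Nearly singular batches).** *Let $q=2$ and $n\ge4$. As $\epsilon\to0$,*
$$
\mathbb P(\Lambda_p\le\epsilon)=\Theta(\epsilon),\qquad \mathbb P(\Lambda_{p-1}\le\epsilon)=\Theta(\epsilon^2),\qquad \mathbb P(\Lambda_{p-2}\le\epsilon)=O(\epsilon^{5/2}). \tag{2}
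$$

Together with Theorem 1, this gives the main result.

**Theorem 3 (Minimax variance for LQG).** *Let $q=2$, so that $p=n(n+1)/2$. For every $n$, the variance $V_N(\sigma)$ stays bounded as $\sigma\to0$ if and only if $N\ge p+1$. If $n\ge4$, then*
$$
V_N(\sigma)=
\begin{cases}
\Theta(\sigma^{-2}), & N\le p-2,\\
\Theta\big(\sigma^{-2}/\log(1/\sigma)\big), & N=p-1,\\
\Theta(\sigma^{-1}), & N=p,\\
O(1), & N\ge p+1.
\end{cases} \tag{3}
$$
*The estimator (1) attains all four upper bounds.*

**Analysis of NSR.** Each return equals $v(s_0)+O(\sigma)$, where the noiseless return $v$ has $p$ unknown coefficients. Part of the gradient is visible only in the $O(\sigma)$ remainder. When $N\le p$, a change in that remainder can be imitated exactly by changing $v$ by about $\sigma/\Lambda_N$. A batch therefore carries information of order $\min(1,\sigma^2/\Lambda_N^2)$ about this part of the gradient.

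For $N\le p-2$, the average information has order $\sigma^2$. For $N=p-1$, each dyadic scale of $\Lambda_N$ between $\sigma$ and $1$ contributes that much, which produces the logarithm. For $N=p$, the average is dominated by a fraction $\Theta(\sigma)$ of batches whose initial states lie almost on a quadric cone. The estimator (1) finds these batches from the initial states alone, so it can favor them without creating bias.

**Example.** Let $\Omega$ be a neighborhood of the double integrator studied by Han and Yang, so that $n=2$ and $p=3$. For every horizon,
$$
V_2(\sigma)=\Theta(\sigma^{-1}),\qquad V_3(\sigma)=\Theta\big(\sigma^{-1}/\log(1/\sigma)\big),\qquad V_4(\sigma)=O(1). \tag{4}
$$
Thus four rollouts remove the blow-up and three do not. The example also shows that (3) needs some lower bound on $n$.

### 2.3 Dependence on the Dimension

The constants in (3) depend on $n$, which could leave room for large gains in high dimension. The next result rules this out on a simple family. Consider REINFORCE with the leave-one-out mean baseline (Kool et al., 2019),
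$$
\widehat G^{\rm loo}=\frac1N\sum_{i=1}^N\Psi_i\Big(R_i-\frac1{N-1}\sum_{j\ne i}R_j\Big).
$$

**Theorem 4 (Optimality of the mean baseline).** *Let $q=2$, $T=1$, $m=n\ge5$ and $K=-I/2$. Let $\Omega$ consist of the systems with $A=B=I$ and $I\preceq Q_s,Q_a\preceq3I$. There are absolute constants $c,C,\sigma_*>0$ such that, for $2\le N\le p/2$ and $\sigma\le\sigma_*$,*
$$
c\,\frac{n^3}{N\sigma^2}\le V_N(\sigma)\le\sup_\Omega\operatorname{Var}(\widehat G^{\rm loo})\le C\,\frac{n^3}{N\sigma^2}.
$$

On this family, fitting a critic or a model to a batch of up to $n^2/4$ rollouts gains at most an absolute factor in the worst case, as long as the resulting estimator is unbiased.

## 3 Linear Systems, Polynomial Costs

The proof of Proposition 2 diagonalizes quadratic forms, which is not possible in higher degree. We replace that step by a covering argument. Forms whose values have a slowly decaying characteristic function make up a set of small metric entropy, and the forms vanishing at the sampled states rarely come near this set.

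**Proposition 5 (Nearly singular batches in higher degree).** *For every even $q$ there is $n_0(q)$ such that (2) holds for all $n\ge n_0(q)$.*

**Theorem 6 (Minimax variance for homogeneous costs).** *Let $q$ be even. As $\sigma\to0$:*

**(i) Threshold.** *For every $n$, the variance $V_N(\sigma)$ stays bounded if and only if $N\ge p+1$.*

**(ii) Exact orders.** *If $n\ge n_0(q)$, then (3) holds.*

**(iii) Small batches.** *If $n\ge4$ and $N\le q+1$, then $V_N(\sigma)=\Theta(\sigma^{-2})$.*

These systems belong to both the polynomial and the generic nonlinear classes of Han and Yang. Given any batch size, part (iii) supplies a family on which no unbiased estimator from returns improves the factor $\sigma^{-2}$ in their general upper bound (their Theorem 11).

## 4 Discussion and Conclusions

For noiseless linear systems with homogeneous costs, we determined when the small-covariance blow-up is forced by the data. The threshold is the number of coefficients of the noiseless return, whatever the horizon and the action dimension.

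**Baselines and critics.** The lower bounds cover nonlinear estimators, action-dependent baselines and model-based estimates, and Theorem 1 tolerates a small constant bias. Prior knowledge that confines the system to a fixed open neighborhood changes only the constants. Knowledge whose accuracy improves as $\sigma\to0$, such as a critic trained on earlier batches, lies outside the model.

**Limitations.** We do not treat process noise, repeated initial states, or access to individual rewards when $T>1$. For $n=3$, Theorem 1 characterizes $V_N$, but we have not evaluated $\mathcal I_N$. We have not optimized $n_0(q)$. Finally, the results concern variance at a fixed policy. The gains at $N=p-1$ and $N=p$ come from rare batches, and their effect on an optimizer remains to be studied.

## References

- Aronow, P. M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.
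- Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
- Cesani, L., Papini, M. and Restelli, M. (2026). Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692.
- Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.
- Gowers, W. T. (2007). Hypergraph regularity and the multidimensional Szemerédi theorem. *Ann. of Math.* 166.
- Greensmith, E., Bartlett, P. and Baxter, J. (2004). Variance reduction techniques for gradient estimates in reinforcement learning. *JMLR* 5.
- Gressman, P. (2011). On multilinear determinant functionals. *Proc. Amer. Math. Soc.* 139.
- Han, H. and Yang, H. (2026). Non-uniform noise-to-signal ratio in the REINFORCE policy-gradient estimator. *ICML*. arXiv:2602.01460.
- Han, S. and Hu, Z. (2026). Baselines and score centering in policy gradient estimation. arXiv:2610.22263.
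- Kallus, N. and Uehara, M. (2020). Statistically efficient off-policy policy gradients. *ICML*.
- Kogan, D., Nandy, S. and Huang, J. (2024). Extremal eigenvalues of random kernel matrices with polynomial scaling. arXiv:2410.17515.
- Kool, W., van Hoof, H. and Welling, M. (2019). Buy 4 REINFORCE samples, get a baseline for free! *ICLR workshop*.
- Luh, K. (2026). Linear independence of random Boolean tensor powers at the dimension threshold. arXiv:2609.23858.
- Paczolay, G., Papini, M., Metelli, A. M., Harmati, I. and Restelli, M. (2026). Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165.
- Peters, J. and Schaal, S. (2008). Natural actor-critic. *Neurocomputing* 71.
- Preiss, J., Arnold, S., Wei, C.-Y. and Kloft, M. (2019). Analyzing the variance of policy gradient estimators for the linear-quadratic regulator. arXiv:1910.01249.
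- Rudelson, M. and Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* 62.
- Tu, S. and Recht, B. (2019). The gap between model-based and model-free methods on the linear quadratic regulator: an asymptotic viewpoint. *COLT*.
- Vershynin, R. (2020). Concentration inequalities for random tensors. *Bernoulli* 26.
- Williams, R. J. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8.
- Zhao, T., Hachiya, H., Niu, G. and Sugiyama, M. (2011). Analysis and improvement of policy gradient estimation. *NeurIPS*.
- Zhao, Z., Zhang, S. and Wang, K. (2026). Variance-optimal control variates for learning with black-box feedback. arXiv:2610.04766.

## A Related Work

**Variance of policy gradients.** The closest work is Han and Yang (2026), whose model we use. Zhao et al. (2011) and Preiss et al. (2019) prove upper and lower variance bounds for REINFORCE, and Tu and Recht (2019) compare baselines on linear–quadratic problems. Greensmith et al. (2004), Han and Hu (2026) and Zhao et al. (2026) optimize or compare variances within families of baselines or control variates. Our lower bounds place no restriction on the form of the estimator. Regressing returns on features of the initial state is an established technique (Peters and Schaal, 2008), and the case $N>p$ of our upper bound is a version of it.

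**Information-theoretic limits.** Kallus and Uehara (2020) derive an asymptotic efficiency bound for policy gradients. Cesani et al. (2026) and Paczolay et al. (2026) prove lower bounds on the sample complexity of policy optimization. We instead fix the number of rollouts and let exploration vanish. Lemma 7 is an instance of the classical Hellinger information inequality (see Derumigny and Schmidt-Hieber, 2023), applied with a smooth prior as in van Trees' method. Theorem 4 also uses Assouad's hypercube. Aronow and Lopatto (2026) study the same minimax-unbiased criterion in survey sampling.

**Least singular values.** For independent subgaussian entries, Rudelson and Vershynin (2009) obtain the tail exponent $p-N+1$ up to an exponentially small additive term. We follow their strategy of showing that a random kernel avoids a structured set. Tensor rows are studied by Vershynin (2020), Kogan et al. (2024) and Luh (2026), who address conditioning or independence in high dimension. Here we need tails as $\epsilon\to0$ in fixed dimension, with no additive error. Bounding the measure of a set through determinants of its points, as in Lemma 8, is a known device in harmonic analysis (see Gressman, 2011).

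## B Proof of Theorem 1

We first record two facts. A nonzero form vanishes on a null subset of the sphere. Hence imposing a zero at a new independent uniform point almost surely lowers the dimension of a nonzero subspace of $\mathcal H$ by one. In particular, $0<\Lambda_N\le1$ almost surely for $N\le p$. Also, comparing $\operatorname{tr}W$ with the largest eigenvalue of $W$ gives, for $N\le p$ and every $\sigma>0$,
$$
\tfrac12\,\mathbb E\min(1,\sigma^2/\Lambda_N^2)\le\mathcal I_N(\sigma)\le N\,\mathbb E\min(1,\sigma^2/\Lambda_N^2). \tag{5}
$$

**Lemma 7 (Random shifts).** *Let $U\in\mathcal H$ have density $\varphi^2$, where $\varphi\ge0$ and $\|\varphi(\cdot-h)-\varphi\|_{L^2}\le L\|h\|$ for all $h$. Let $Z$ be independent of $U$. For measurable $h(Z)$ and $G$, suppose that $G_0=G(U,Z)$ and $G_1=G(U+h(Z),Z)$ are square integrable. Then*
$$
\|\mathbb EG_1-\mathbb EG_0\|^2\le2\,\mathbb E\min\big(2,L^2\|h(Z)\|^2\big)\,\big(\mathbb E\|G_0\|^2+\mathbb E\|G_1\|^2\big).
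$$

*Proof.* Write $\varphi_h=\varphi(\cdot-h(Z))$. Then
$$
\mathbb EG_1-\mathbb EG_0=\mathbb E\int G(x,Z)\,(\varphi_h-\varphi)(x)\,(\varphi_h+\varphi)(x)\,dx .
$$
Apply Cauchy–Schwarz, using $(\varphi_h+\varphi)^2\le2\varphi_h^2+2\varphi^2$ and $\|\varphi_h-\varphi\|_{L^2}^2\le\min(2,L^2\|h\|^2)$. ∎

**Proof of (i).** We have $\mathbb E[\Psi_i\mid s_0^i]=0$. For $j\ne i$, the coefficient of $\Psi_i$ in the $(i,j)$ term of (1) depends on rollout $i$ only through $s_0^i$. These terms therefore have mean zero.

By rotation invariance and exchangeability, $\mathbb E[W_{ii}\mid u_i]=\mathcal I_N(\sigma)/N$. The factor $\vartheta_i$ has mean one and is independent of rollout $i$ and all the directions. Thus
$$
\mathbb E\widehat G^\star=\mathbb E[R_1\Psi_1]=\nabla_KJ .
$$

For the variance, write $R_j=v(s_0^j)+\sigma e_j$, where $v\in\mathcal H$ is the return without exploration. Let $\xi^j$ stack the exploration variables of rollout $j$. Uniformly on $\Omega$,
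$$
\|v\|\le C,\qquad |e_j|\le C(\rho_j+\|\xi^j\|)^q,\qquad \sigma\|\Psi_j\|_{\rm F}\le C(\rho_j+\|\xi^j\|)^2 .
$$
The inner sum in (1) equals
$$
\rho_i^q(WXv)_i+\sigma\sum_jW_{ij}(\rho_i/\rho_j)^qe_j .
$$
Since $W\Gamma W\preceq\sigma^2W$ and $W^2\preceq W$, we have
$$
|(WXv)_i|\le\sigma\|v\|\sqrt{\operatorname{tr}W},\qquad |W_{ij}|\le\sqrt{\operatorname{tr}W}.
$$
If $\vartheta_i\ne0$, then $\rho_i/\rho_j\le C(1+\rho_i)$ for all $j$. Hence every term of (1) has norm at most $Y\sqrt{\operatorname{tr}W}/\mathcal I_N(\sigma)$, where $Y$ is a fixed polynomial in the $\rho_j$ and $\|\xi^j\|$. As $Y$ is independent of $W$, it follows that $\mathbb E\|\widehat G^\star\|_{\rm F}^2\le C/\mathcal I_N(\sigma)$. ∎

**Proof of (ii).** All systems in this proof share the same $(A,B)$, so revealing that pair changes nothing.

*Step 1 (a base system).* Define $\mathcal L:\mathcal H\to\mathcal H$ by $\mathcal LQ=\sum_{t=0}^{T-1}\gamma^t\,Q\circ F^{t+1}$. For fixed $B$, the determinants of $A$, $F$ and $\mathcal L$ are nonzero polynomials in $A$. For $\mathcal L$, this is seen by taking $F=I$. Choose $(A,B,Q_s^0,Q_a^0)\in\Omega$ at which all three are nonzero.

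*Step 2 (a cost that is invisible without exploration).* Choose $w\in\mathbb R^m$ with $K^\top w\ne0$, and set
$$
\Delta_a(a)=(w^\top a)^q,\qquad \Delta_s(s)=-(w^\top KF^{-1}s)^q,\qquad H=KF^{-1}B .
$$
Along any trajectory with $a_t=Ks_t+\varepsilon_t$, these costs sum to
$$
z=\sum_t\gamma^t\Big[(w^\top Ks_t+w^\top\varepsilon_t)^q-(w^\top Ks_t+w^\top H\varepsilon_t)^q\Big],
$$
which vanishes when all $\varepsilon_t=0$.

We have $\det(I-H)=\det(I-F^{-1}BK)=\det(F^{-1}A)\ne0$. Hold $\Delta_s,\Delta_a$ fixed and use the gain $K+\lambda(I-H)^{-1}K$ with $\sigma=0$. Then $\varepsilon_t=\lambda(I-H)^{-1}Ks_t$, so
$$
\frac{d}{d\lambda}\Big|_{\lambda=0}\mathbb Ez=q\sum_t\gamma^t\,\mathbb E(w^\top KF^ts_0)^q>0 .
$$
Since $\mathbb Ez$ is a polynomial in the gain and $\sigma$, its gradient at $K$ has norm at least some $g_0>0$ for all small $\sigma$.

*Step 3 (hiding this cost).* Fix $r>0$ so small that
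$$
\omega(U,\beta)=\big(A,\ B,\ Q_s^0+\mathcal L^{-1}U+\beta\Delta_s,\ Q_a^0+\beta\Delta_a\big)\in\Omega
$$
whenever $\|U\|\le r$ and $\beta\in\{0,r\}$. The law of the trajectories does not depend on $(U,\beta)$. The returns are
$$
R_i=R_i^0-\langle U,x_i\rangle-\beta z_i,\qquad\text{where}\quad \langle U,x_i\rangle=\sum_t\gamma^t(\mathcal L^{-1}U)(s_{t+1}^i)
$$
and $R_i^0$ is the return of the base system.

Both $x_i-(s_0^i)^{\otimes q}$ and $z_i$ are homogeneous polynomials of degree $q$ in $(s_0^i,\sigma\xi^i)$ that vanish at $\xi^i=0$. The Gram determinant of the $x_i$ is therefore a nonzero polynomial, and the $x_i$ are almost surely linearly independent. Let $h\in\mathcal H$ be the least-norm solution of $\langle h,x_i\rangle=z_i$ for $i\le N$. On the sampled trajectories, $\omega(U,r)$ and $\omega(U+rh,0)$ give identical returns.

Put $\Xi=\max_i\sigma\|\xi^i\|/\rho_i$, and divide the $i$th equation by $\rho_i^q$. If $\Xi\le1$, the resulting coefficient matrix is within $C_1\Xi$ of $X$, and the right side has norm at most $C_1\Xi$, for some $C_1\ge1$. Hence $\|h\|\le2C_1\Xi/\Lambda_N$ whenever $\Xi\le\Lambda_N/(2C_1)$. In all cases,
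$$
\min(1,\|h\|^2)\le C\min\Big(1,\frac{\Xi^2}{\Lambda_N^2}\Big)\le C\sum_i(1+\|\xi^i\|^2)\min\Big(1,\frac{\sigma^2}{\rho_i^2\Lambda_N^2}\Big).
$$
Independence and (5) give $\mathbb E\min(1,\|h\|^2)\le C\,\mathbb E\,\mathcal I_N(\sigma/\rho)$.

*Step 4 (the variance).* Draw $U$ with density $\varphi^2$, where $\varphi\ge0$ is smooth and supported in the ball of radius $r$. Let $Z$ consist of the trajectories and the estimator's internal randomness. Let $G(U,Z)$ be the estimator's output when the returns are those of $\omega(U,0)$.

Take $b=rg_0/4$. The gradient is linear in the costs, so the mean outputs under $\omega(U,r)$ and $\omega(U,0)$ differ by at least $rg_0-2b=rg_0/2$. We may assume that $V=\sup_\Omega\operatorname{Var}(\widehat G)$ is finite. Both second moments are at most $V+C$. Lemma 7 with the shift $rh$ gives
$$
c\le(V+C)\,\mathbb E\,\mathcal I_N(\sigma/\rho).
$$
By (5) and dominated convergence, the last expectation tends to zero. The additive constant is therefore absorbed for small $\sigma$. ∎

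**Proof of (iii).** The definition gives $\mathcal I_N(\sigma/\rho)\le\max(1,\rho^{-2})\,\mathcal I_N(\sigma)$, and $\mathbb E\rho^{-2}<\infty$ for $n\ge3$. Now combine (i) and (ii). ∎

## C Proofs of Proposition 2 and Theorem 3

The following preliminaries hold for every $q$ and $N\le p$. Let $d_i$ be the distance from row $i$ of $X$ to the span of the other rows. Then $(\Gamma^{-1})_{ii}=d_i^{-2}$, so $d_N^{-2}\le\Lambda_N^{-2}\le\sum_id_i^{-2}$ and
$$
\mathbb P(d_N\le\epsilon)\le\mathbb P(\Lambda_N\le\epsilon)\le N\,\mathbb P(d_N\le\sqrt N\epsilon). \tag{6}
$$
Let $\mathcal Z\subseteq\mathcal H$ be the space of forms vanishing at $u_1,\dots,u_{N-1}$, and let $\Pi$ be the orthogonal projection onto it. Almost surely,
$$
\dim\mathcal Z=k:=p-N+1,\qquad d_N=\|\Pi u_N^{\otimes q}\| .
$$
We also use an Esseen-type inequality. For a random vector $Y\in\mathbb R^j$, the Fourier representation of the Gaussian gives
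$$
\mathbb P(\|Y\|\le\epsilon)\le e^{1/2}\,\mathbb Ee^{-\|Y\|^2/(2\epsilon^2)}\le C\epsilon^j\int_{\mathbb R^j}e^{-\epsilon^2\|f\|^2/2}\,\big|\mathbb Ee^{\mathrm i\langle f,Y\rangle}\big|\,df. \tag{7}
$$
Finally, write $\phi(f)=\mathbb Ee^{\mathrm if(y)}$ for $f\in\mathcal H$ and a standard Gaussian $y\in\mathbb R^n$.

**Lower bounds in (2), for every $q$ and $n\ge3$.** Let $k\in\{1,2\}$. The map $f\mapsto\nabla f(u_1)$ is onto $\mathbb R^n$, as the multiples of $(u_1^\top s)^{q-1}$ by linear forms show. Its kernel thus has dimension $p-n$. There are $N-2=p-k-1\ge p-n$ further points $u_2,\dots,u_{N-1}$. Almost surely, then, no nonzero member of this kernel lies in $\mathcal Z$.

So the gradients at $u_1$ of a basis of $\mathcal Z$ are linearly independent. By Euler's identity they are tangent to the sphere. The map $u\mapsto\Pi u^{\otimes q}$ from the sphere to $\mathcal Z$ is therefore a submersion at its zero $u_1$. It follows that
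$$
\liminf_{\epsilon\to0}\ \epsilon^{-k}\,\mathbb P(d_N\le\epsilon\mid u_1,\dots,u_{N-1})>0\quad\text{almost surely}.
$$
Fatou's lemma and (6) give $\mathbb P(\Lambda_N\le\epsilon)\ge c\epsilon^k$ for small $\epsilon$.

**Upper bounds in (2), for $q=2$ and $n\ge4$.** Let $k\in\{1,2,3\}$ and $\epsilon\le1/(16N)$.

*Step 1 (integrating over near-dependencies).* Suppose $\Lambda_N\le\epsilon$. Then some vector $\alpha$, whose largest coordinate in absolute value equals $1$, satisfies
$$
\Big\|\sum_i\alpha_iu_iu_i^\top\Big\|\le\sqrt N\epsilon\le\tfrac12 .
$$
Another coordinate must have absolute value at least $1/(2N)$. At the cost of a factor $N^2$ in probability, assume that these are coordinates $1$ and $2$.

Intersect with the independent event that every $\rho_i\in[1,2]$, which costs a constant factor. The vectors $y_i=\rho_iu_i$ are standard Gaussian. Replace $\alpha_i$ by $\alpha_i\rho_1^2/\rho_i^2$, and then move each of $\alpha_2,\dots,\alpha_N$ by at most $\epsilon$. Every resulting vector lies in
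$$
\mathcal A=\{\alpha:\ \alpha_1=1,\ |\alpha_2|\ge1/(16N),\ \|\alpha\|_\infty\le5\}
$$
and satisfies $\|\sum_i\alpha_iy_iy_i^\top\|\le8N\epsilon$. These vectors fill a cube of volume $(2\epsilon)^{N-1}$. Fubini's theorem and (7) give
$$
\mathbb P(\Lambda_N\le\epsilon)\le C\epsilon^{k}\int_{\mathcal H}e^{-\epsilon^2\|f\|^2/2}\int_{\mathcal A}\prod_{i=1}^N|\phi(\alpha_if)|\,d\alpha\,df. \tag{8}
$$

*Step 2 (passing to eigenvalues).* Order the eigenvalues $\lambda_j$ of $f$ by decreasing absolute value, and put $\mu_j=1+|\lambda_j|$. Then
$$
|\phi(xf)|=\prod_j(1+4x^2\lambda_j^2)^{-1/4},\qquad 1+4x^2\lambda_j^2\ge x^2\mu_j^2/50\quad\text{for }|x|\le5 .
$$
The factors $i=1,2$ in (8) together contribute at most $C\prod_j\mu_j^{-1}$. Fix $\eta\in(0,1/2)$. Each other factor is at most $C|\alpha_i|^{-1+\eta}\mu_1^{-1/2}\mu_2^{-1/2+\eta}$, which is integrable in $\alpha_i$.

The Jacobian of the eigenvalue decomposition is a constant times $\prod_{j<l}|\lambda_j-\lambda_l|\le C\prod_j\mu_j^{n-j}$. For any fixed $\theta\ge0$, the Gaussian factor in (8) is at most $C(\epsilon\mu_1)^{-\theta}$. Hence
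$$
\mathbb P(\Lambda_N\le\epsilon)\le C\epsilon^{k-\theta}\int_{\mu_1\ge\dots\ge\mu_n\ge1}\mu_1^{-\theta-(N-2)/2}\,\mu_2^{-(N-2)(1/2-\eta)}\prod_{j=1}^n\mu_j^{n-j}\,\frac{d\mu_j}{\mu_j}.
$$

*Step 3 (convergence).* Substitute $\mu_j=\nu_j\nu_{j+1}\cdots\nu_n$ with all $\nu_l\ge1$. The integral converges if, for each $l$, the exponents of $\mu_1,\dots,\mu_l$ relative to $\prod_j d\mu_j/\mu_j$ have a negative sum. For $l=1$ this sum is $n-N/2-\theta$. For $l\ge2$ it is at most
$$
\tfrac{n(n-1)}2-(N-2)(1-\eta)-\theta=k+1-n-\theta+(N-2)\eta .
$$
Since $n\ge4$, we have $p\ge2n+2$. If $k\le2$, then $N\ge2n+1$, and both expressions are negative for $\theta=0$ and small $\eta$. If $k=3$, then $N\ge2n$, and both are negative for $\theta=1/2$ and small $\eta$. This proves Proposition 2. ∎

**Proof of Theorem 3.** If $N>p$, then $\Gamma$ is singular, so $\mathcal I_N(\sigma)\ge1$ and Theorem 1(i) gives $V_N=O(1)$. If $N\le p$, Theorem 1(ii) gives $V_N\to\infty$. For the exact orders, use
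$$
\mathbb E\min(1,\sigma^2/\Lambda_N^2)=2\sigma^2\int_\sigma^\infty\epsilon^{-3}\,\mathbb P(\Lambda_N\le\epsilon)\,d\epsilon. \tag{9}
$$
By (2), this has order $\sigma$ for $N=p$, order $\sigma^2\log(1/\sigma)$ for $N=p-1$, and order $\sigma^2$ for $N=p-2$. The last order also holds for smaller $N$, because $\Lambda_{p-2}\le\Lambda_N\le1$. Apply (5) and Theorem 1(iii). ∎

**Verification of (4).** Let $n=q=2$. The angles $\theta_j$ between $u_N$ and $u_j$, for $j<N$, are independent and uniform on $[0,\pi]$. For $N=2$, we have $d_2^2=1-\cos^4\theta_1=\Theta(\sin^2\theta_1)$. For $N=3$, the space $\mathcal Z$ is spanned by a product of two unit linear forms. This product has norm in $[2^{-1/2},1]$, so $d_3=\Theta(\sin\theta_1\sin\theta_2)$.

The lower tails of $d_2$ and $d_3$ are thus $\Theta(\epsilon)$ and $\Theta(\epsilon\log(1/\epsilon))$. By (5), (6) and (9), $\mathcal I_2(\sigma)=\Theta(\sigma)$ and $\mathcal I_3(\sigma)=\Theta(\sigma\log(1/\sigma))$. The same upper bounds hold for $\mathbb E\,\mathcal I_N(\sigma/\rho)$, since $\mathbb E[\rho^{-1}\log(e+\rho)]<\infty$. Theorem 1(i) and (ii) now give (4). ∎

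## D Proof of Theorem 4

All constants in this appendix are absolute. We begin with a lemma that is also used in Appendix E. It relies on Fischer's inequality: the determinant of a positive semidefinite block matrix is at most the product of the determinants of its diagonal blocks.

**Lemma 8 (Random product tensors).** *Let $\mathbf w=w_1\otimes\dots\otimes w_r$, with independent uniform unit vectors $w_j\in\mathbb R^n$. For every $P\succ0$ on $(\mathbb R^n)^{\otimes r}$ and every $0<\alpha<n/2$,*
$$
\mathbb E(\mathbf w^\top P\mathbf w)^{-\alpha}\le\Big(\frac{e^\alpha}{1-2\alpha/n}\Big)^r(\det P)^{-\alpha/n^r}.
$$

*Proof.* Put $D=n^{r-1}$. For a unit vector $u$, define
$$
P_u=(u\otimes I_D)^\top P(u\otimes I_D),\qquad \zeta(u)=\frac{(\det P_u)^{1/D}}{(\det P)^{1/(nD)}} .
$$
Fix $\lambda>0$, and suppose that $E=\{u:\zeta(u)\le\lambda\}$ has positive probability. If the columns $o_1,\dots,o_n$ of a matrix $O$ lie in $E$, Fischer's inequality for $(O\otimes I)^\top P(O\otimes I)$ gives
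$$
(\det O)^{2D}\det P\le\prod_j\det P_{o_j}\le\lambda^{nD}\det P .
$$
Thus $(\det O)^2\le\lambda^n$. Let $S=\mathbb E[uu^\top\mid u\in E]$. Drawing the columns independently from $E$ yields $n!\det S=\mathbb E(\det O)^2\le\lambda^n$.

A standard Gaussian vector conditioned to have its direction in $E$ has second-moment matrix $nS$ and differential entropy $\frac n2\log(2\pi e)+\log\mathbb P(E)$. Gaussians maximize entropy for a given second-moment matrix, so
$$
\mathbb P(E)^2\le\det(nS)\le\frac{n^n}{n!}\lambda^n\le(e\lambda)^n .
$$
Integrating this tail bound gives $\mathbb E\zeta^{-\alpha}\le e^\alpha/(1-2\alpha/n)$. The lemma follows by induction on $r$, applied to $P_{w_1}$. ∎

**Step 1: $\mathbb Ed_N^{-2}\le C$ for $N\le p/2$.** For the finitely many $n<64$, this follows from $d_N\ge\Lambda_{p-2}$ and Proposition 2. Let $n\ge64$ and condition on $\mathcal Z$. View it as a subspace of $\mathbb R^n\otimes\mathbb R^n$, where it has dimension at least $n^2/4$.

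For $\epsilon\le1$, the matrix $P=\Pi+\epsilon^2(I-\Pi)$ has $(\det P)^{1/n^2}\ge\epsilon^{3/2}$. Lemma 8 with $r=2$ and $\alpha=16$ gives
$$
\mathbb P(\|\Pi\mathbf w\|\le\epsilon)\le\mathbb P(\mathbf w^\top P\mathbf w\le2\epsilon^2)\le C\epsilon^{32-24}=C\epsilon^8 .
$$
Hence $\mathbb E\|\Pi\mathbf w\|^{-6}\le C$.

Let $f$ be standard Gaussian in $\mathcal Z$, and let $y,y'$ be independent standard Gaussian vectors in $\mathbb R^n$. Rotating $(y,y')$ by $45^\circ$ shows that $|\phi(tf)|^2=\mathbb E_{y,y'}e^{2\mathrm it\,y^\top fy'}$. Therefore
$$
\mathbb Ee^{-t^2\|\Pi y^{\otimes2}\|^2/2}=\mathbb E\phi(tf)\le\Big(\mathbb Ee^{-2t^2\|\Pi(y\otimes y')\|^2}\Big)^{1/2}\le C(nt)^{-3}.
$$
The last step uses $e^{-x^2}\le Cx^{-6}$ and $\mathbb E\rho^{-6}\le Cn^{-3}$. Since $x^{-2}=\int_0^\infty te^{-t^2x^2/2}dt$, we obtain
$$
\mathbb E\rho^{-4}\cdot\mathbb Ed_N^{-2}=\mathbb E\|\Pi y^{\otimes2}\|^{-2}\le\int_0^\infty t\min\big(1,C(nt)^{-3}\big)\,dt\le Cn^{-2}.
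$$
Finally, $\mathbb E\rho^{-4}\ge n^{-2}$, which proves the claim.

**Step 2: a prior with $L^2\le Cn$.** Let $g$ be the centered Gaussian density on $\mathcal H$ with covariance $(c_0/n)I$. A standard Gaussian symmetric matrix has expected operator norm $O(\sqrt n)$. For a small absolute $c_0$, the set $\{\|U\|_{\rm op}\le1/4\}$ therefore has $g$-mass at least $1/2$.

Take $\varphi(U)$ proportional to $\sqrt{g(U)}\,\min\{1,(2-4\|U\|_{\rm op})_+\}$. It is supported on $\|U\|_{\rm op}\le1/2$. For a unit direction $h$, almost everywhere,
$$
|\partial_h\varphi(U)|\le C\sqrt{g(U)}\,\big(1+n|\langle U,h\rangle|\big).
$$
The right side has $L^2$ norm at most $C\sqrt n$. So Lemma 7 applies with $L^2\le Cn$.

**Step 3: the lower bound.** In this family, $s_1=s_0/2+\sigma\xi_0$, $a_0=-s_0/2+\sigma\xi_0$ and $\nabla_KJ=Q_a-Q_s$. Put $\nu^2=1/4+\sigma^2$ and $\kappa=(\sigma^2-1/4)/\nu^2$, so that $|\kappa|\le1$. Gaussian conditioning gives
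$$
s_1\sim\mathcal N(0,\nu^2I),\qquad a_0=\kappa s_1+(\sigma/\nu)y,
$$
with $y$ standard Gaussian and independent of $s_1$.

Let $M_1,\dots,M_{p-1}$ be an orthonormal basis of the traceless symmetric matrices. Draw $U$ from the prior of Step 2, and draw independent fair bits $b_l\in\{0,1\}$. With $\beta=1/(2p)$, set
$$
M=\beta\sum_lb_lM_l,\qquad Q_a=2I+M,\qquad Q_s=2I+U-\kappa^2M .
$$
These systems lie in $\Omega$. Changing $b_l$ from $0$ to $1$ raises $\langle\nabla_KJ,M_l\rangle$ by at least $\beta$. It lowers each return by $\beta z$, where
$$
z=2\kappa(\sigma/\nu)\,s_1^\top M_ly+(\sigma/\nu)^2\,y^\top M_ly .
$$
Given all the $s_1^i$, the $z_i$ are independent and centered, with variances at most $C(\sigma^2\|M_ls_1^i\|^2+\sigma^4)$.

Let $h$ be the least-norm symmetric matrix with $(s_1^i)^\top hs_1^i=z_i$ for all $i$. Changing the bit has the same effect on the data as shifting $U$ by $\beta h$. In this step, define $u_i$ and $d_i$ from the directions of the $s_1^i$. By rotation invariance, $d_i$ is independent of $s_1^i$. Moreover $\mathbb E\|M_lu_i\|^2=1/n$, and for $n\ge5$ we have $\mathbb E\rho^{-2}\le C/n$ and $\mathbb E\rho^{-4}\le C/n^2$. The cross terms in $\mathbb E\|h\|^2$ vanish, so Step 1 gives
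$$
\mathbb E\|h\|^2=\sum_i\mathbb E\frac{z_i^2}{\|s_1^i\|^4d_i^2}\le\frac{CN\sigma^2}{n^2}.
$$

Let $\widehat G$ be unbiased with finite worst-case variance. Apply Lemma 7 to $\langle\widehat G,M_l\rangle$, including the other bits in $Z$. With expectation under the full prior,
$$
\beta^2\le4L^2\beta^2\,\mathbb E\|h\|^2\ \mathbb E\langle\widehat G,M_l\rangle^2,\qquad\text{so}\qquad \mathbb E\langle\widehat G,M_l\rangle^2\ge\frac{cn}{N\sigma^2}.
$$
Summing over $l$ gives $\mathbb E\|\widehat G\|_{\rm F}^2\ge cn^3/(N\sigma^2)$. On $\Omega$ we have $\|\nabla_KJ\|_{\rm F}^2\le4n$. Since $N\le n^2$, this is at most half of the preceding bound when $\sigma\le\sigma_*$. The lower bound follows.

**Step 4: the upper bound.** The estimator $\widehat G^{\rm loo}$ is the U-statistic with kernel $\frac12(R_1-R_2)(\Psi_1-\Psi_2)$. It is unbiased, and by Hoeffding's variance bound its variance is at most $2/N$ times the second moment of the kernel.

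The return is a quadratic form with bounded operator norm in $2n$ standard Gaussians, so $\mathbb E(R-\mathbb ER)^4\le Cn^2$. Also $\mathbb E\|\Psi\|_{\rm F}^4\le Cn^4/\sigma^4$. By Cauchy–Schwarz, the kernel has second moment at most $Cn^3/\sigma^2$. ∎

## E Proofs of Proposition 5 and Theorem 6

We use two published inequalities.

- **Polynomial anti-concentration** (Carbery and Wright, 2001). If $g\ne0$ has degree at most $q$ and $y$ is standard Gaussian, then $\mathbb P\big(|g(y)|\le\delta\,(\mathbb Eg(y)^2)^{1/2}\big)\le Cq\,\delta^{1/q}$. Restricting to $\|y\|\le1$ and using the equivalence of norms on $\mathcal H$, we get $\mathbb P(|g(u)|\le\delta)\le C\delta^{1/q}$ for every unit $g\in\mathcal H$ and uniform $u$.
- **The box-norm inequality** (see Gowers, 2007). Let $y_1,\dots,y_q$ be independent, with independent copies $y_j'$. Let $\Phi$ be real and multilinear, and let $b_j$ be functions with $|b_j|\le1$ that do not depend on $y_j$. One application of Cauchy–Schwarz per variable gives
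$$
\Big|\mathbb E\Big[e^{\mathrm i\Phi(y_1,\dots,y_q)}\prod_jb_j\Big]\Big|^{2^q}\le\mathbb Ee^{\mathrm i\Phi(y_1-y_1',\dots,y_q-y_q')} .
$$

**Proof of Proposition 5.** The lower bounds were proved in Appendix C. We show that $\mathbb P(\Lambda_N\le\epsilon)\le C\epsilon^k$ for $k=p-N+1\le3$.

The events $\{d_N\le\epsilon\}$ and $\{\rho_N\le1\}$ are independent, and together they imply $\|\Pi(s_0^N)^{\otimes q}\|\le\epsilon$. By (6) and (7),
$$
\mathbb P(\Lambda_N\le\epsilon)\le C\epsilon^k\,\mathbb E\int_{\mathcal Z}|\phi(f)|\,df .
$$
In polar coordinates on $\mathcal Z$, it thus suffices to prove
$$
\mathbb E\sup_{g\in\mathcal Z,\ \|g\|=1}|\phi(tg)|\le Ct^{-4}\qquad(t\ge1). \tag{10}
$$
Set
$$
\delta=t^{-1/2},\qquad \kappa=2^{q+3},\qquad D=n^{q-1},\qquad M=\lceil D\log n\rceil .
$$
Since $p\ge n^q/q!$, we can choose $n_0(q)$ so that every $n\ge n_0(q)$ satisfies
$$
n>\kappa,\qquad (p-3)/q\ge\kappa M+2D+\kappa. \tag{11}
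$$

*Step 1 (multilinearization).* Let $\mathbf w$ be as in Lemma 8 with $r=q-1$. Let $g[\mathbf w]\in\mathbb R^n$ be the contraction of $g$ with $\mathbf w$, and put $\psi_\delta(g)=\mathbb P(\|g[\mathbf w]\|\le\delta)$.

Write $y=(y_1+\dots+y_q)/\sqrt q$ with independent standard Gaussian $y_j$. Then $g(y)$ equals $q!\,q^{-q/2}\langle g,y_1\otimes\dots\otimes y_q\rangle$ plus terms that each omit some $y_j$. Apply the box-norm inequality and integrate over the last Gaussian vector. With $\varrho$ a product of $q-1$ independent $\chi_n$ variables, independent of $\mathbf w$,
$$
|\phi(tg)|^{2^q}\le\mathbb Ee^{-ct^2\varrho^2\|g[\mathbf w]\|^2}\le\psi_\delta(g)+\mathbb Ee^{-c\varrho^2/\delta^2}\le\psi_\delta(g)+C\delta^\kappa. \tag{12}
$$
The last step uses $\mathbb E\varrho^{-\kappa}<\infty$, which holds because $n>\kappa$.

*Step 2 (a determinant estimate).* Take independent copies $\mathbf w_1,\dots,\mathbf w_M$ of $\mathbf w$, and set $S_l=\delta^2I_D+\sum_{j\le l}\mathbf w_j\mathbf w_j^\top$. We have
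$$
\det S_{l+1}=\det S_l\,\big(1+\mathbf w_{l+1}^\top S_l^{-1}\mathbf w_{l+1}\big).
$$
For $0<\alpha\le(n-1)/2$, Lemma 8 with $P=S_l^{-1}$ therefore gives
$$
\mathbb E\big[(\det S_{l+1})^{-\alpha}\mid S_l\big]\le C(\det S_l)^{-\alpha(1-1/D)} .
$$
Iterate this from $\alpha=(n-1)/2$. Since $(1-1/D)^M\le1/n$ and $\det S_0=\delta^{2D}$, we get $\mathbb E(\det S_M)^{-(n-1)/2}\le C\delta^{-D}$. As $\det S_M\ge\delta^{2D}$, it follows that
$$
\mathbb E(\det S_M)^{-n/2}\le C\delta^{-2D}. \tag{13}
$$

*Step 3 (covering the bad forms).* Let $\mathcal B=\{g\in\mathcal H:\|g\|=1,\ \psi_\delta(g)>\delta^\kappa\}$, and let $\mathcal S$ be a maximal $\delta$-separated subset of $\mathcal B$. The open balls of radius $\delta/2$ around the points of $\mathcal S$ are disjoint. Every $g$ in these balls has $\|g\|\le2$ and $\psi_{2\delta}(g)>\delta^\kappa$. Hence, by Fubini's theorem,
$$
c\,|\mathcal S|\,\delta^{p+\kappa M}\le\int_{\|g\|\le2}\psi_{2\delta}(g)^M\,dg\le\mathbb E\operatorname{vol}\big\{g\in\mathcal H:\langle g,(S_M\otimes I_n)g\rangle\le4(M+1)\delta^2\big\}.
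$$
The last volume is $C\delta^p(\det S')^{-1/2}$, where $S'$ is the compression of $S_M\otimes I_n$ to $\mathcal H$. Since $S_M\preceq(M+1)I$, Fischer's inequality for the splitting $\mathcal H\oplus\mathcal H^\perp$ gives $(\det S_M)^n\le C\det S'$. By (13),
$$
|\mathcal S|\le C\delta^{-\kappa M-2D}.
$$

*Step 4 (the kernel avoids the bad forms).* If $\mathcal Z$ meets $\mathcal B$, some $g\in\mathcal S$ is within $\delta$ of $\mathcal Z$. Then $|g(u_i)|\le\delta$ at each of the $N-1\ge p-3$ independent points that define $\mathcal Z$. Anti-concentration, a union bound and (11) give
$$
\mathbb P(\mathcal Z\cap\mathcal B\ne\emptyset)\le C\delta^{(p-3)/q-\kappa M-2D}\le C\delta^\kappa .
$$
So the expected supremum of $\psi_\delta$ over the unit sphere of $\mathcal Z$ is at most $C\delta^\kappa$. By (12) and Jensen's inequality, the left side of (10) is at most $C\delta^{\kappa/2^q}=Ct^{-4}$. ∎

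**Proof of Theorem 6.** Parts (i) and (ii) follow from the proof of Theorem 3, with Proposition 5 in place of Proposition 2.

For (iii), note that $N\le q+1\le p$. For $j<N$, let $\theta_j$ be the angle between $u_N$ and $u_j$. Let $w_j$ be the unit vector along the component of $u_N$ orthogonal to $u_j$. The form
$$
f(s)=(u_N^\top s)^{q-N+1}\prod_{j<N}w_j^\top s
$$
lies in $\mathcal Z$ and has norm at most one. Hence $d_N\ge f(u_N)=\prod_{j<N}\sin\theta_j$.

The angles are independent, with density proportional to $\sin^{n-2}\theta$. For $n\ge4$ this gives $\mathbb Ed_N^{-2}<\infty$, and so
$$
\sigma^2/2\le\mathcal I_N(\sigma)\le\sigma^2\,\mathbb E\operatorname{tr}\Gamma^{-1}\le C\sigma^2 .
$$
Theorem 1(iii) completes the proof. ∎
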